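# FOCI OF RULED HYPERSURFACES AND DEVIATIONS OF THE LEAST SQUARES ESTIMATE UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62F12; Secondary 60G44, 62J05, 53A25.

*Key words and phrases.* martingale, deviation probability, least squares, adaptive design, ruled hypersurface, focus.

ABSTRACT. In Gaussian linear regression with feedback, the estimation error $\langle M\rangle_t^{-1}M_t$ may fail to tend to zero although $\langle M\rangle_t^{-1}\to0$. For a given design this happens only on a null set of parameters. We ask which real algebraic hypersurfaces that set can fill. On the part of a hypersurface swept out by families of lines without real or complex foci, one design makes the estimate unbounded at almost every point. Near almost every other point that lies on finitely many lines of the hypersurface, we prove an exponential deviation bound, averaged over the parameter and uniform over all designs, which yields consistency. This answers the question for all algebraic surfaces in $\mathbb R^3$ and for all hypersurfaces with nonsingular complex projective closure.

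## 1. Introduction. Statistical examples

Consider the regression

$$Y_t=f_t^*\theta+\varepsilon_t,\qquad t=1,2,\dots, \tag{1.1}$$

with $\theta\in\mathbb R^p$, $p\ge2$, and independent standard normal errors. Each regressor $f_t$ is a Borel function of $Y_1,\dots,Y_{t-1}$, and the sequence of these functions is called a *design*. Put

$$M_t=\sum_{s\le t}f_s\varepsilon_s,\qquad V_t=\langle M\rangle_t=\sum_{s\le t}f_sf_s^*,\qquad W_t=V_t^{-1}.$$

The least squares, or maximum likelihood, estimate satisfies $\widehat\theta_t-\theta=W_tM_t$.

Liptser and Spokoiny (2000) bound the probability of $|z^*(\widehat\theta_T-\theta)|>\lambda\sqrt{z^*W_Tz}$ by a polynomial in $\lambda$ times $e^{-\lambda^2/2}$. Their bound holds on a regularity event which requires, in particular, $z^*W_Tz\,\|V_T\|\le r$. Without a restriction of this kind even consistency can fail. Call $\theta$ *exceptional* for a design if, with positive $\boldsymbol P_\theta$-probability, $W_t\to0$ but $\widehat\theta_t\not\to\theta$. The exceptional set always has Lebesgue measure zero. This says nothing when the true coefficients satisfy an equation.

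*Example* 1.1 (Common factor). A regression with slope $\beta$ and first order autoregressive errors can be written as
$$Y_t=\rho Y_{t-1}+\beta x_t-\rho\beta x_{t-1}+\varepsilon_t .$$
Its coefficients lie on the saddle $\theta_3=-\theta_1\theta_2$. One would like a theorem, valid for all designs, giving consistency at almost every point of this surface. We show that there is none.

*Example* 1.2 (Hyperboloids and their cone). Let $\theta_1^2+\theta_2^2-\theta_3^2=c$. For $c>0$, one design makes almost every point of the surface exceptional. For $c\le0$, the exceptional points of every design have zero area. The surfaces with $c>0$ and $c=0$ are both unions of lines, so the presence of lines does not decide the matter.

Lai and Wei (1982) proved consistency when $\lambda_{\min}(V_t)\to\infty$ and $\log\|V_t\|=o(\lambda_{\min}(V_t))$, and showed that $o$ cannot be replaced by $O$. The self-normalized bounds in de la Peña, Lai and Shao (2009), Abbasi-Yadkori, Pál and Szepesvári (2011) and Whitehouse, Wu and Ramdas (2023) involve the determinant or the condition number of $V_T$. At a fixed $\theta$ some such term is unavoidable; see Khamaru et al. (2021) and Chen et al. (2026).

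Sternby (1977) and Rootzén and Sternby (1984) made $\theta$ Gaussian and obtained consistency for Lebesgue-almost every $\theta$ under arbitrary feedback. We use their Bayesian embedding throughout. Nassiri-Toussi and Ren (1994) showed that the exceptional set need not be empty. We are not aware of a published result on which hypersurfaces it can fill.

Let $F$ be a real polynomial of degree $m\ge1$, and put $\Sigma=\{F=0,\ \nabla F\ne0\}$. "Almost every" refers to the measure $\mu$ equal to surface measure on $\Sigma$ divided by $\|\nabla F\|$. The estimate $\widehat\theta_t$ remains the unconstrained one.

A *line of* $\Sigma$ is a real line on which $F$ vanishes. A *ruling* is a family of such lines $s\mapsto x(a)+su(a)$, where $x$ and $u\neq0$ are analytic on a domain $U\subset\mathbb R^{p-2}$. A *focus* of the line $a$ is a number $s\in\mathbb C$ for which the vectors

$$u(a),\qquad \partial_ix(a)+s\,\partial_iu(a),\quad i=1,\dots,p-2,$$

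are linearly dependent over $\mathbb C$. For instance, the vertex of a cone gives a focus on each generator.

Let $\Sigma_*$ be the set of points of $\Sigma$ covered by rulings none of whose lines has a focus. Let $\Sigma_0$ be the set of points of $\Sigma$ that lie on finitely many lines of $\Sigma$, possibly none. We prove two statements.

* There is one design for which almost every point of $\Sigma_*$ is exceptional.
* For every design, almost no point of $\Sigma_0\setminus\Sigma_*$ is exceptional.

Foci enter as follows. To spoil the estimate on $\Sigma$, a design has to make the confidence ellipsoid extremely thin across $\Sigma$ while keeping it long. The long axis must then follow a line of $\Sigma$ through the unknown parameter. If the lines have foci, following them to precision $\delta$ produces information of order $\log(1/\delta)$ along the line, and this shortens the axis.

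Section 2 proves the deviation bound behind the second statement. Section 3 derives both statements. It also shows that they cover almost all of $\Sigma$ when $p=3$, or when the complex projective closure is nonsingular. For singular hypersurfaces with $p\ge4$, we do not treat the points outside $\Sigma_0\cup\Sigma_*$.

## 2. Deviation probability for martingales

We use three known facts.

(a) A semialgebraic set is a finite union of analytic manifolds. Semialgebraic selections exist, and semialgebraic maps are analytic off a set of lower dimension. If $\phi,\psi$ are continuous and semialgebraic on a compact set, and $\phi$ vanishes wherever $\psi$ does, then $|\phi|\le C|\psi|^\gamma$ for some $\gamma\in(0,1)$. See Bochnak, Coste and Roy (1998).

(b) If $k\ge1$ and $|q^{(k)}|\ge1$ on an interval, then $\{|q|\le\zeta\}$ has length at most $C_k\zeta^{1/k}$. See Carbery, Christ and Wright (1999).

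(c) For a nonzero polynomial $P$ of degree at most $k$ on a convex body in $\mathbb R^n$, the set $\{|P|\le\zeta\max|P|\}$ has relative volume at most $C_{n,k}\zeta^{1/k}$. See Carbery and Wright (2001).

Positive constants $c,C$ may change from line to line. They never depend on the design or on a stopping time.

### 2.1. The model in discrete and continuous time

We work with the model $dY_t=f_t^*\theta\,dt+dw_t$, where $f$ is predictable with locally square integrable paths. Now $M_t=\int_0^tf\,dw$ and $V_t=\int_0^tff^*ds$. We assume that on $\mathcal F_t$

$$d\boldsymbol P_\theta/d\boldsymbol P_0=\exp\Big(\theta^*\!\int_0^tf\,dY-\tfrac12\theta^*V_t\theta\Big).$$

This includes (1.1): keep $f$ constant on unit intervals and take the increments of $Y$ as observations. In particular, $V_t$ is continuous.

Write $\|v\|_A=(v^*Av)^{1/2}$, let $\mathbb B$ be the Euclidean unit ball, and put

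$$A_t=I+V_t,\qquad B_t=A_t^{-1},\qquad \bar\theta_t=B_t\int_0^tf\,dY,\qquad \mathcal E_t=\{v:\|v\|_{A_t}\le1\}.$$

The ellipsoids $\mathcal E_t$ decrease from $\mathcal E_0=\mathbb B$. The truncated matrices $A_t^\epsilon=(B_t+\epsilon^2I)^{-1}$ increase in $t$, decrease in $\epsilon$, and satisfy

$$\|v\|_{A_t^\epsilon}\le\min\big(\|v\|_{A_t},\|v\|/\epsilon\big),\qquad \{v:\|v\|_{A_t^\epsilon}\le1\}\subset\mathcal E_t+\epsilon\mathbb B. \tag{2.1}$$

Let $\varphi_t$ be the density of $\mathcal N(\bar\theta_t,B_t)$, and let $\boldsymbol Q=\int\boldsymbol P_\theta\,\varphi_0(\theta)\,d\theta$. By the Bayes formula, $d\boldsymbol P_\theta/d\boldsymbol Q=\varphi_t(\theta)/\varphi_0(\theta)$ on $\mathcal F_t$. Hence $\varphi_t(\theta)$ is a $\boldsymbol Q$-martingale.

For a compact $\Gamma\subset\Sigma$, define the finite measure $\mathbb P=\varphi_0(\theta)\mu(d\theta)\,d\boldsymbol P_\theta$ on $\Gamma\times\Omega$. Below, $\tau$ is any bounded stopping time. For an $\mathcal F_\tau$-measurable random set $D\subset\Gamma$,

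$$\mathbb P(\theta\in D)=\boldsymbol E_{\boldsymbol Q}\int_D\varphi_\tau\,d\mu. \tag{2.2}$$

For $\theta\in\Gamma$ put

$$\xi_t=\|\theta-\bar\theta_t\|_{A_t},\qquad g_t=\max_{v\in\mathcal E_t}|\partial_vF(\theta)|,\qquad G_t=\max_{1\le k\le m}\max_{v\in\mathcal E_t}|\partial_v^kF(\theta)|.$$

Thus $g_t$ measures the width of $\mathcal E_t$ across $\Sigma$. Both $g_t$ and $G_t$ decrease in $t$.

### 2.2. The basic result

**Theorem 2.1.** *Almost every point of $\Sigma_0\setminus\Sigma_*$ has a neighbourhood $\Gamma$ in $\Sigma$ with the following property. For all $b,\delta>0$ there are $c,C>0$ such that, for every design, every stopping time $T$ and every $h\ge1$,*

$$\int_\Gamma\boldsymbol P_\theta\Big(T<\infty,\ M_T^*\langle M\rangle_T^{-1}M_T>\delta h,\ b\le\lambda_{\min}(\langle M\rangle_T)\le h\Big)\,\mu(d\theta)\le Ce^{-ch}.$$

Since $|z^*W_TM_T|^2\le z^*W_Tz\cdot M_T^*W_TM_T$, this controls all studentized errors at the level $\lambda=\sqrt{\delta h}$. The other eigenvalues of $\langle M\rangle_T$ are unrestricted.

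We first choose $\Gamma$. By (a), near almost every point of $\Sigma_0$ the lines of $\Sigma$ through $\theta$ have distinct directions $u_1(\theta),\dots,u_r(\theta)$, $r\ge0$, which are analytic and semialgebraic in $\theta$. By continuity, each direction is constant along its own lines. Parametrize these lines by a hyperplane section of $\Sigma$. This gives $r$ semialgebraic rulings, for each of which $(a,s)\mapsto x(a)+su(a)$ is a local chart of $\Sigma$. We normalize so that one coordinate of $u$ equals $1$ and the same coordinate of $x$ equals $0$.

The set of lines having a focus is semialgebraic. So near almost every point of $\Sigma_0\setminus\Sigma_*$, all lines of all $r$ rulings have foci. By (a), we may assume that for each ruling

$$(Dx+s_0Du)\nu=0$$

with analytic $s_0(a)\in\mathbb C$ and $\nu(a)\in\mathbb C^{p-2}\setminus\{0\}$. Here $Du\,\nu\ne0$, since otherwise every $s$ would be a focus. Multiplying $\nu$ by $i$ if necessary, we obtain real vector fields $L_1=\operatorname{Re}\nu$ and $L_2=\operatorname{Im}\nu$ such that

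$$L_jx=c_{j1}L_1u+c_{j2}L_2u\quad(j=1,2),\qquad L_1u\text{ is not parallel to }u, \tag{2.3}$$

with analytic coefficients $c_{jk}$.

For a word $\alpha$ in the letters $1,2$, let $L_\alpha$ be the corresponding product of these fields. Put

$$\mathcal X(a)=\operatorname{span}\{L_\alpha u(a):1\le|\alpha|\le p\}.$$

Off a null set, the spans of words of bounded length have locally constant dimensions, and they stabilize before length $p$. We may therefore assume that $\mathcal X$ is an analytic subbundle whose sections are preserved by $L_1,L_2$. It is then constant along their integral curves. Through the chart we also write $u(\theta)$ and $\mathcal X(\theta)$.

Let $\Gamma\subset\Gamma^+$ be the intersections of $\Sigma$ with two small concentric closed balls of different radii, on a neighbourhood of which all this holds. Put $\mathcal U(\theta)=\{0\}\cup\bigcup_j\mathbb Ru_j(\theta)$. By (a), for $\theta\in\Gamma$ and unit $e$,

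$$\operatorname{dist}(e,\mathcal U(\theta))\le C\max_{1\le k\le m}|\partial_e^kF(\theta)|^\gamma\le C\big(G_t\|e\|_{A_t}^m\big)^\gamma. \tag{2.4}$$

### 2.3. Bounds for a transversal ellipsoid

This subsection uses no assumption about lines. For $v\neq0$ and $\psi\ge0$, the area formula gives

$$\int_\Sigma\psi\,|\partial_vF|\,d\mu=\|v\|\int_{v^\perp}\ \sum_{\theta\in\Sigma\cap(y+\mathbb Rv)}\psi(\theta)\,dy. \tag{2.5}$$

For almost every $y$ the sum has at most $m$ terms. The first lemma is a weighted form of the bound on the Gaussian surface area of an algebraic hypersurface; compare Kane (2011).

**Lemma 2.1.** *For $\mathcal G\in\mathcal F_\tau$ and $\lambda,\eta>0$,*

$$\mathbb P(\mathcal G,\ \xi_\tau>\lambda,\ g_\tau\ge\eta)\le C\eta^{-1}e^{-\lambda^2/4}\boldsymbol Q(\mathcal G).$$

*Proof.* Let $v_1,\dots,v_p$ be the columns of $B_\tau^{1/2}$, so that $g_\tau\le\sum_i|\partial_{v_i}F|$. Formula (2.5), in the coordinates $A_\tau^{1/2}(\theta-\bar\theta_\tau)$, gives

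$$\int_\Sigma\varphi_\tau e^{\xi_\tau^2/4}|\partial_{v_i}F|\,d\mu\le m(2\pi)^{-p/2}\int_{\mathbb R^{p-1}}e^{-\|y\|^2/4}dy.$$

Apply (2.2) and the Markov inequality. □

The next lemma says that a design can rarely make the linear part of $F$ on $\theta+\mathcal E_\tau$ much smaller than its other parts.

**Lemma 2.2.** *For every $\beta\in(0,1)$ there are $c,C>0$ such that, for all $\epsilon\in(0,1)$,*

$$\mathbb P\big(G_\tau>\epsilon^{-\beta}\max(g_\tau,\epsilon)\big)\le C\epsilon^c.$$

*Proof.* We may take $\epsilon$ small. Put

$$K=\epsilon^{-\beta/(3m)},\qquad n=\lceil8mp/\beta\rceil,\qquad J=K^{1/n},\qquad\rho_i=K^{-2}J^{-i}.$$

Let $\tau_0=0$. Let $\tau_{i+1}$ be the minimum of $\tau$ and the first time at which $\det(B_t+\epsilon^4I)$ has fallen to $K^{-2}$ times its value at $\tau_i$. This determinant stays in $[\epsilon^{4p},2^p]$, so $\tau_n=\tau$.

In this proof a subscript $i$ stands for $\tau_i$. Monotonicity and the determinant condition give $B_i\le K^2(B_{i+1}+\epsilon^4I)$. Hence

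$$\mathcal E_{i+1}\subset\mathcal E_i\subset K\mathcal E_{i+1}+K\epsilon^2\mathbb B. \tag{2.6}$$

In particular, $g_i\ge\epsilon$ implies $g_{i+1}\ge\epsilon^2$.

Call $\theta$ *$i$-flat* if $|\partial_v^kF(\theta)|\le\rho_i^{1-k}g_i$ for all $v\in\mathcal E_i$ and $1\le k\le m$. Every point of $\Gamma$ is $0$-flat, and $i$-flatness implies $G_\tau\le G_i\le\epsilon^{-\beta}g_i$. So on the event of the lemma, flatness fails at the first $i$ with $g_i<\epsilon$, or at $n$ if there is no such $i$. Define

$$D_i=\{\theta\in\Gamma:\ \theta\text{ is $i$-flat but not $(i+1)$-flat},\ g_i\ge\epsilon,\ \xi_{i+1}\le K\}.$$

By Lemma 2.1, imposing the last condition costs at most $C\epsilon^{-2}e^{-K^2/4}$. By (2.2) and the martingale property, it suffices to prove the pathwise bound

$$\int_{D_i}\varphi_{i+1}\,d\mu\le CJ^{-1/m}\int_{\Gamma^+}\varphi_{i+1}\,d\mu. \tag{2.7}$$

Write $\rho=\rho_i$. Fix a finite set of nonzero points of $\mathbb B$ on which every polynomial of degree at most $m$ attains half of its maximum modulus over $\mathbb B$. Let $v$ range over its image under $B_{i+1}^{1/2}$. By (2.6), each column of $B_i^{1/2}$ is within $2K\epsilon^2$ of a vector $w\in K\mathcal E_{i+1}$ parallel to none of the $v$. Every $\theta\in D_i$ satisfies, for one of these boundedly many pairs $(v,w)$,

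$$|\partial_wF(\theta)|\ge\frac{g_i}{2\sqrt p},\qquad\max_{1\le k\le m}\rho^{k-1}|\partial_v^kF(\theta)|>\frac J2|\partial_vF(\theta)|. \tag{2.8}$$

Fix a pair, and let $D$ be the corresponding part of $D_i$.

For $\theta\in D$ consider the polynomial

$$H(s,t)=F(\theta+\rho sv+\rho tw)/(\rho g_i(\theta)).$$

Its coefficients are bounded by $C$. This follows from $i$-flatness, polarization and $K\epsilon^2\le g_i$. Also $H(0,0)=0$ and $|\partial_tH(0,0)|\ge c$. So on a rectangle $|s|\le c_1$, $|t|\le c_2$, with constants $c_1<c_2<1$, we have $|\partial_tH|\asymp1$ and the zero set of $H$ is a graph $t(s)$ over $|s|\le c_1$. The density $\varphi_{i+1}$ varies by a bounded factor on this rectangle, because $\|\rho sv+\rho tw\|_{A_{i+1}}\le2/K$ and $\xi_{i+1}\le K$.

Put $q_k(s)=(\partial_s^kH)(s,t(s))$ and $\bar q=\max_{1\le k\le m}|q_k|$. Then

$$q_k'=q_{k+1}-q_1\,\frac{\partial_t\partial_s^kH}{\partial_tH},\qquad q_{m+1}=0.$$

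The Gronwall inequality gives $\bar q(s)\asymp\bar q(0)>0$. By induction, $q_1^{(k)}=q_{k+1}+\sum_{l\le k}O(1)\,q_l$ for $k\le m$. Therefore

$$\max_{0\le k<m}|q_1^{(k)}|\asymp\bar q,\qquad|q_1^{(m)}|\le C\bar q.$$

If $c_1$ is small enough, one derivative $q_1^{(k)}$ with $0\le k<m$ exceeds $c\bar q(0)$ in modulus on the whole interval. At points of $D$ on the graph, (2.8) gives $|q_1|\le2\bar q/J$. By (b), their $s$-coordinates have measure at most $CJ^{-1/m}$. (If $k=0$, there are no such points.)

Now slice $\mathbb R^p$ by planes parallel to $v$ and $w$. By (2.5), on $\{\partial_wF\ne0\}$ the measure $\mu$ disintegrates into a constant multiple of $ds/|\partial_wF|$ on the sections. Tile each plane by squares of side $c_1$ in the coordinates $(s,t)$. In each square meeting $D$, choose a point of $D$ and take the rectangle around it. The weighted mass of $D$ in the square is at most $CJ^{-1/m}$ times the weighted mass of the graph in that rectangle. The rectangles overlap boundedly, and the graphs lie in $\Gamma^+$. Summing and integrating over the planes proves (2.7). □

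### 2.4. The cost of following a ruling with foci

Fix one of the $r$ rulings. Let $0<\omega'\le\omega$, and put $\widetilde A=A^{\omega'}$ and $A'=A^\omega$. Let $\widetilde\varphi_t$ be the density of $\mathcal N(\bar\theta_t,\widetilde A_t^{-1})$. It is the convolution of $\varphi_t$ with a fixed Gaussian density, so $\widetilde\varphi_t(\theta)$ is again a $\boldsymbol Q$-martingale.

**Lemma 2.3.** *There are $c_0,c,C>0$, independent of $\omega,\omega'$, with the following property. Let $\sigma$ be a bounded stopping time, let $S\ge C$, and let $D$ be the set of $\theta\in\Gamma^+$ such that*

1. *$\|v\|_{\widetilde A_t}\le2\|v\|_{A'_t}+S$ for all unit $v\in\mathcal X(\theta)$ and all $t\le\sigma$;*
2. *$\|v\|_{\widetilde A_\sigma}\ge S^{3p+1}$ for some unit $v\in\mathcal X(\theta)$;*
3. *$\|u(\theta)\|^2_{A'_\sigma}\le c_0\log S$.*

*Then $\boldsymbol E_{\boldsymbol Q}\int_D\widetilde\varphi_\sigma\,d\mu\le CS^{-c}$.*

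*Proof.* We generate the parameter by a random walk with shrinking steps along $L_1,L_2$. The steps are modelled on the balls of Nagel, Stein and Wainger (1985).

*One step.* For $y\in\mathbb R^{2p}$, let $\Psi(a,y)$ be the point reached from $a$ by following $L_1,L_2,L_1,\dots$ for times $y_1,\dots,y_{2p}$. For a matrix $A\ge0$ and small $\delta$, put

$$[A]_{a,\delta}=\max_{1\le|\alpha|\le p}\delta^{|\alpha|}\|L_\alpha u(a)\|_A.$$

Since $\mathcal X$ has constant dimension,

$$\|v\|_A\le C\delta^{-p}[A]_{a,\delta}\|v\|,\qquad v\in\mathcal X(a). \tag{2.9}$$

Let $a'=\Psi(a,\delta y)$ with $y$ uniform on $[-1,1]^{2p}$. We claim that, for $K\ge1$,

$$\|u(a')-u(a)\|_A+\|x(a')-x(a)\|_A\le C[A]_{a,\delta},\qquad[A]_{a',\delta/K}\le CK^{-1}[A]_{a,\delta}, \tag{2.10}$$

and, if $[A]_{a,\delta}>0$,

$$\operatorname{Prob}\big(\|u(a')\|_A\le\zeta[A]_{a,\delta}\big)\le C(\zeta+\delta)^{1/p}. \tag{2.11}$$

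Expand $u(a')$ in $y$ to order $p$. The nonconstant coefficients are bounded multiples of the vectors $\delta^{|\alpha|}L_\alpha u(a)$. Each of these vectors is itself a coefficient, because every word of length at most $p$ is a subsequence of $1212\dots12$. The remainder lies in $\mathcal X(a)$ and has length $O(\delta^{p+1})$. By (2.9), its $A$-norm is $O(\delta[A]_{a,\delta})$.

The same upper bounds hold for $\delta^{|\alpha|}L_\alpha u(a')$, expanded to order $p-|\alpha|$. They also hold for $x(a')$, since by (2.3) each $L_\alpha x$ is a bounded combination of the $L_{\alpha'}u$ with $1\le|\alpha'|\le|\alpha|$. This proves (2.10). For (2.11), choose a linear functional dominated by $\|\cdot\|_A$ that attains $[A]_{a,\delta}$ on one coefficient, and apply (c).

*The walk.* Let $K$ be a large constant, fixed below. Until then $C$ does not depend on $K$. Put $n=\lfloor\log_KS\rfloor$ and $\delta_i=S^{-2}K^{-i}$. Define

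$$a_{i+1}=\Psi(a_i,\delta_iy^i),\qquad i=1,\dots,n,$$

with independent uniform $y^i$. For fixed $y^1,\dots,y^n$, the map $a_1\mapsto a_{n+1}$ is a diffeomorphism close to the identity in $C^1$. So it suffices to fix $a_1$ and $s$, to put

$$\theta_i=x(a_i)+su(a_i),\qquad\theta=\theta_{n+1},$$

and to bound the probability of $\theta\in D$ when, given the walk, the data have density $\widetilde\varphi_\sigma(\theta)/\widetilde\varphi_0(\theta)$ with respect to $\boldsymbol Q$. All the spaces $\mathcal X(a_i)$ coincide.

Let $t_0=0$, and let $t_i$ be the minimum of $\sigma$ and the first time at which $[\widetilde A_t]_{a_i,\delta_i}=1$. By (2.10), these times are nondecreasing. Let $\Delta_i$ and $\Delta_i'$ be the increments of $\widetilde A$ and $A'$ over $[t_{i-1},t_i]$. Both are at most $\widetilde A_{t_i}$. Summing (2.10) over the later steps gives

$$\|\theta-\theta_i\|_{\Delta_i}\le C,\qquad\|u(\theta)-u(a_{i+1})\|_{\Delta_i'}\le C/K. \tag{2.12}$$

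Call step $i$ *cheap* if $[\Delta_i']_{a_i,\delta_i}\ge1/4$ and $\|u(a_{i+1})\|_{\Delta_i'}\le K^{-1/2}$.

Suppose $\theta\in D$. Since $\delta_i\ge S^{-3}$, condition 2 and (2.9) give $[\widetilde A_{t_i}]_{a_i,\delta_i}=1$ for every $i$. Condition 1 then gives $[A'_{t_i}]_{a_i,\delta_i}\ge1/2-C/S$, whereas $[A'_{t_{i-1}}]_{a_i,\delta_i}\le C/K$. So $[\Delta_i']_{a_i,\delta_i}\ge1/4$ for every $i$. By (2.12), each step that is not cheap contributes at least $1/(4K)$ to $\|u(\theta)\|^2_{A'_\sigma}$. With $c_0=1/(16K\log K)$, condition 3 forces at least half of the steps to be cheap. Denote this last event by $\mathcal H$.

*Change of measure.* Put

$$Z_i(\cdot)=\widetilde\varphi_{t_i}(\cdot)/\widetilde\varphi_{t_{i-1}}(\cdot),\qquad Z=\prod_iZ_i(\theta),\qquad Z'=\prod_iZ_i(\theta_i).$$

Let $\boldsymbol E$ be the expectation under which the data have law $\boldsymbol Q$ and are independent of the walk. We must bound $\boldsymbol EZ1_{\mathcal H}$.

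By optional stopping, $Z'$ is a probability density. Under it, $y^i$ is independent of $y^1,\dots,y^{i-1}$ and the data up to $t_i$, because $t_i$ and $\theta_1,\dots,\theta_i$ do not involve $y^i$. By (2.11), each step is cheap with conditional probability at most $CK^{-1/(2p)}$. Hence

$$\boldsymbol EZ'1_{\mathcal H}\le2^n\big(CK^{-1/(2p)}\big)^{n/2}.$$

The function $\log Z_i$ is quadratic with Hessian $-\Delta_i$, so

$$Z_i(\theta)^2/Z_i(\theta_i)=Z_i(2\theta-\theta_i)\exp\|\theta-\theta_i\|^2_{\Delta_i}.$$

By (2.12) and optional stopping, $\boldsymbol E(Z^2/Z')\le e^{Cn}$. The Cauchy–Schwarz inequality now gives $\boldsymbol EZ1_{\mathcal H}\le(CK^{-1/(8p)})^n$. Fix $K$ so large that this is at most $e^{-n}$. □

### 2.5. Bound for a tangent ellipsoid

**Lemma 2.4.** *There are $C_0,c,C>0$ such that, for all $h\ge1$,*

$$\mathbb P\big(g_\tau<e^{-C_0h},\ \lambda_{\min}(A_\tau)\le h\big)\le Ce^{-ch}.$$

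*Proof.* Some axes of $\mathcal E_t$ may be arbitrarily short. We find a time interval on which the very short axes are separated from the others, and then smooth them out so that Lemma 2.3 applies.

Take $h$ large. With a constant $C_1$ to be chosen, define for $0\le k\le p-1$

$$S_k=\exp\big((40mp)^kC_1h\big),\qquad\eta_k=S_k^{-4m},\qquad\epsilon_k=\eta_{p-1}^{10^{\,p-1-k}}.$$

Define $C_0$ by $e^{-C_0h}=\epsilon_*:=\epsilon_0^{4/\gamma}$. Let $\sigma_0=0$. Let $\sigma_k$ be the minimum of $\tau$ and the first time $t\ge\sigma_{k-1}$ at which $k$ semiaxes of $\mathcal E_t$ have length at most $\epsilon_k$.

By Lemma 2.2 with $\beta=1/2$, we may discard a set of measure $Ce^{-ch}$ and assume

$$G_\tau\le\epsilon_*^{1/2},\qquad\text{and}\qquad G_{\sigma_k}\le S_k^{-2m}\ \text{ whenever }g_{\sigma_k}<\eta_k. \tag{2.13}$$

*Choice of the interval.* There is a unit $e$ with $\|e\|^2_{A_\tau}\le h$. By (2.4) and (2.13), it is within $\epsilon_0$ of $\mathcal U(\theta)$. This is impossible if $r=0$. Otherwise, by (2.1), one of the rulings satisfies

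$$\|u(\theta)\|^2_{A_\tau^{\epsilon_0}}\le Ch, \tag{2.14}$$

with $C$ independent of $C_1$. By a union bound we may fix this ruling. Put

$$\nu_k=\max\{\|v\|_{A_{\sigma_k}^{\epsilon_k}}:v\in\mathcal X(\theta),\ \|v\|=1\}.$$

Suppose $\nu_k\le S_k$. Then all unit vectors of the plane spanned by $u$ and $L_1u$ lie in $CS_k(\mathcal E_{\sigma_k}+\epsilon_k\mathbb B)$. One of them is at distance at least $c$ from $\mathcal U(\theta)$, and $S_k\epsilon_k$ is small. So (2.4) gives $G_{\sigma_k}\ge cS_k^{-m}$, and (2.13) gives $g_{\sigma_k}\ge\eta_k$. In particular, $\sigma_k<\tau$.

For $k=p-1$ this cannot happen. All semiaxes but one would be at most $\epsilon_{p-1}$, which contradicts the inclusion of the plane. Since $\nu_0\le1$, there is $k\le p-2$ with

$$\nu_k\le S_k,\qquad\nu_{k+1}>S_{k+1},\qquad g_{\sigma_k}\ge\eta_k. \tag{2.15}$$

Fix this $k$ as well. Write $\sigma=\sigma_{k+1}$, $\eta=\eta_k$, $\kappa=\epsilon_{k+1}\le\eta$ and $\omega=\kappa^3$.

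*The long axes.* By (2.15), $\sigma_k<\sigma$. Hence $k$ semiaxes of $\mathcal E_{\sigma_k}$ are at most $\kappa^{10}$, and $p-k$ semiaxes of $\mathcal E_\sigma$ are at least $\kappa$. Let $\Pi$ be the span of the latter. Since $\mathcal E_\sigma\subset\mathcal E_{\sigma_k}$, unit vectors of $\Pi$ are within $\kappa^9$ of the span of the $p-k$ longest axes of $\mathcal E_{\sigma_k}$. The dimensions are equal, so the converse holds too. Thus

$$\|v\|_{A_\sigma}\le\|v\|/\kappa\quad(v\in\Pi),\qquad\mathcal E_{\sigma_k}\subset\Pi+2\kappa^9\mathbb B. \tag{2.16}$$

It follows that the projection of $\nabla F(\theta)$ on $\Pi$ has length at least $\eta/2$, and $g_\sigma\ge\kappa\eta/2$. By Lemma 2.1, we may also assume $\xi_\sigma\le1/\kappa$.

Let $\mathcal C$ be the $\mathcal F_\sigma$-measurable set of $\theta\in\Gamma$ satisfying this inequality, (2.15), and (2.14) with $\sigma$ in place of $\tau$. It remains to bound $\mathbb P(\theta\in\mathcal C)$.

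*Smoothing.* Use the notation of Subsection 2.4 with $\omega'=\omega\eta$. Let $\mathcal C'$ be the $C\omega$-neighbourhood of $\mathcal C$ in $\Sigma$, with $C$ large. We claim that

$$\int_{\mathcal C}\varphi_\sigma\,d\mu\le C\int_{\mathcal C'}\widetilde\varphi_\sigma\,d\mu. \tag{2.17}$$

For $\theta\in\mathcal C$, some vector $w$ of a fixed orthonormal basis of $\Pi$ has $|\partial_wF(\theta)|\ge c\eta$. Consider the segment

$$\theta+tw,\qquad|t|\le\omega'/|\partial_wF(\theta)|\le C\omega.$$

On it $\varphi_\sigma\asymp\varphi_\sigma(\theta)$, by (2.16) and $\xi_\sigma\le1/\kappa$. If $\mathcal N$ is the union of these segments, (2.5) gives

$$\omega'\int_{\mathcal C}\varphi_\sigma\,d\mu\le C\int_{\mathcal N}\varphi_\sigma(y)\,dy.$$

On $\mathcal N$ we have $|F|\le C\omega'$, so its points are within $C\omega'$ of $\Sigma$. Therefore the convolution of $\mu|_{\mathcal C'}$ with the centred Gaussian density of covariance $\omega'^2I$ is at least $c/\omega'$ on $\mathcal N$. This proves (2.17).

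*Application of Lemma 2.3.* We check that $\mathcal C'\subset D$ with $S=\eta^{-2}$.

Let $\sigma_k\le t\le\sigma$ and $\lambda=\|v\|_{A'_t}$. By (2.1), $v=v_1+v_2$ with $v_1\in\lambda\mathcal E_t$ and $\|v_2\|\le\lambda\omega$. By (2.16), $\operatorname{dist}(v_2,\Pi)\le\operatorname{dist}(v,\Pi)+2\lambda\kappa^9$. Splitting $v_2$ along $\Pi$ and $\Pi^\perp$ gives

$$\|v\|_{\widetilde A_t}\le\lambda+\frac{\lambda\omega}\kappa+\frac{\operatorname{dist}(v,\Pi)+2\lambda\kappa^9}{\omega\eta}\le2\lambda+\frac{\operatorname{dist}(v,\Pi)}{\omega\eta}. \tag{2.18}$$

Let $\theta'\in\mathcal C'$ be within $C\omega$ of $\theta\in\mathcal C$. Unit vectors of $\mathcal X(\theta)$ are within $3S_k\kappa^9\le\omega$ of $\Pi$, by $\nu_k\le S_k$. So unit vectors $v$ of $\mathcal X(\theta')$ are within $C\omega$ of $\Pi$, and (2.18) gives condition 1 for $t\ge\sigma_k$. For $t\le\sigma_k$ we have directly $\|v\|_{\widetilde A_t}\le S_k+C/\eta\le S$.

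Condition 2 holds because $\nu_{k+1}-C\omega/\kappa\ge S_{k+1}/2\ge S^{3p+1}$. Finally, (2.14) and (2.1) give $\|u(\theta')\|^2_{A'_\sigma}\le Ch$. This is condition 3 if $C_1$ is large enough. Now (2.2), (2.17) and Lemma 2.3 give $\mathbb P(\theta\in\mathcal C)\le Ce^{-ch}$. □

### 2.6. Proof of Theorem 2.1

Replacing $T$ by $T\wedge n$ and letting $n\to\infty$, we may take $T=\tau$ bounded. We have $\bar\theta_\tau-\theta=B_\tau(M_\tau-\theta)$, and $W_\tau\le(1+1/b)B_\tau$ when $V_\tau\ge bI$. So $\|M_\tau\|_{W_\tau}\le C(\xi_\tau+1)$. It suffices to prove, for every $\delta\in(0,1)$ and large $h$, that

$$\mathbb P\big(\xi_\tau^2>\delta h,\ \lambda_{\min}(A_\tau)\le h\big)\le Ce^{-ch}.$$

Put $\epsilon=e^{-C_0h}$ and $\beta=\delta/(8C_0)$. By Lemmas 2.4, 2.2 and 2.1, we may assume

$$g_\tau\ge\epsilon,\qquad G_\tau\le e^{\delta h/8}g_\tau,\qquad\xi_\tau\le h.$$

Split the range of $g_\tau$ into $O(h)$ intervals $[\eta,2\eta)$, and fix one of them.

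By the Taylor formula, $|F|\le Ch^me^{\delta h/8}\eta$ on $\bar\theta_\tau+\mathcal E_\tau$. Some partial derivative of $F$ exceeds $c$ in modulus at $\theta\in\bar\theta_\tau+h\mathcal E_\tau$. Its maximum modulus on $\bar\theta_\tau+\mathcal E_\tau$ is therefore at least $ch^{-m}$. By (c), half of this ellipsoid lies in the nonrandom set

$$O=\{|F|\le Ch^me^{\delta h/8}\eta,\ \|\nabla F\|\ge ch^{-m}\}.$$

So the event $\mathcal G=\{\int_O\varphi_\tau\ge c\}$ occurs.

On a coordinate line, $F$ has at most $m$ intervals of monotonicity. Integration along such lines and the Markov inequality give

$$\boldsymbol Q(\mathcal G)\le C\int_O\varphi_0\le Ch^{2m}e^{\delta h/8}\eta.$$

By Lemma 2.1, the chosen interval contributes at most $Ch^{2m}e^{-\delta h/8}$. Sum over the intervals. □

## 3. Statistical applications

### 3.1. Consistency

**Theorem 3.1.** *Fix a design and a unit vector $z$. For almost every $\theta\in\Sigma_0\setminus\Sigma_*$, we have $z^*\widehat\theta_t\to z^*\theta$ $\boldsymbol P_\theta$-a.s. on the event that $V_t$ is eventually nonsingular and $z^*W_tz\to0$. In particular, almost no point of $\Sigma_0\setminus\Sigma_*$ is exceptional.*

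*Proof.* Countably many neighbourhoods from Theorem 2.1 cover almost all of $\Sigma_0\setminus\Sigma_*$. Fix one of them and rational $b,\delta>0$. Let $T_j$ be the first time at which $V_t\ge bI$ and $z^*W_tz\le2^{-j}$. Let $T_j'$ be the first later time at which $|z^*(\widehat\theta_t-\widehat\theta_{T_j})|=3\sqrt\delta$.

Consider a path on which $z^*W_tz\to0$ and eventually $V_t\ge bI$. For large $j$ and $t\in[T_j,T_{j+1}]$,

$$\lambda_{\min}(V_t)\le2^{j+1},\qquad|z^*(\widehat\theta_t-\theta)|^2\le2^{-j}M_t^*W_tM_t.$$

Apply Theorem 2.1 at $T_j$ and $T_j'$ with $h=2^{j+1}$, and use the Borel–Cantelli lemma. For large $j$, the error is at most $\sqrt{2\delta}$ at $T_j$, and also at $T_j'$ if $T_j'\le T_{j+1}$. Since $2\sqrt2<3$, we must have $T_j'>T_{j+1}$. Hence $\limsup_t|z^*(\widehat\theta_t-\theta)|\le5\sqrt\delta$. Let $b,\delta\to0$. For the last assertion, let $z$ run over a basis. □

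### 3.2. Divergence

Like the known counterexamples to consistency, our design correlates regressors with past errors. The difficulty is that it must recognize a large error without knowing $\theta$.

**Theorem 3.2.** *There is a design in (1.1), with $\|f_t\|\le1$ and $\lambda_{\min}(V_t)\to\infty$ on every path, such that for almost every $\theta\in\Sigma_*$*

$$\limsup_{t\to\infty}\|\widehat\theta_t\|=\infty\qquad\boldsymbol P_\theta\text{-a.s.}$$

*Proof.* We may use regressors of any length. Indeed, $k\ge\|f\|^2$ observations with regressor $f/\sqrt k$ have the same effect on the estimate as one observation with regressor $f$.

Put $q=p-2$. Countably many rulings without foci cover $\Sigma_*$. After a permutation of coordinates, each has the local form

$$\theta=(s,\vartheta),\qquad\vartheta=y(a)+sv(a)\in\mathbb R^{q+1},$$

where $Dy+sDv$ is injective for every $s\in\mathbb C$.

*A triangular form.* Near almost every $a$ there are smooth bases $e_0,\dots,e_q$ of $\mathbb R^{q+1}$ and $X_1,\dots,X_q$ of $\mathbb R^q$ such that

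$$Dy\,X_i=e_i,\qquad Dv\,X_i\in\operatorname{span}(e_0,\dots,e_{i-1}). \tag{3.1}$$

This is a case of Kronecker's reduction of matrix pencils. If $q\ge1$, then $\operatorname{im}Dy\not\subset\operatorname{im}Dv$. Otherwise the images would coincide, and an eigenvalue of $(Dv)^{-1}Dy$ would give a focus. Choose a hyperplane $H\supset\operatorname{im}Dv$ and a vector $X_q$ with $Dy\,X_q\notin H$. Repeat with the restricted pencil $(Dy)^{-1}H\to H$. All steps are linear algebra with analytic coefficients, so they can be done smoothly off a null set. Let $\phi_0,\dots,\phi_q$ be the basis dual to $e_0,\dots,e_q$.

Fix such a point $a^0$ and a bound on $|s|$. We construct a finite *round*, starting from any past with nonsingular $V$ and aiming at any prescribed level $R$. For all $a$ in a fixed neighbourhood of $a^0$, it produces an error $\|\widehat\theta-\theta\|\ge R$ with conditional probability at least $1/8$.

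*First phase: following the line.* Put $r_{n,i}=2^{-n(q+i)}$. Start from $a_{n_0}=a^0$, where $n_0$ is a large constant. At step $n$ use the $q$ regressors given by the linear forms

$$\theta\mapsto\phi_i(a_n)\big(\vartheta-sv(a_n)\big)/r_{n,i},\qquad i=1,\dots,q.$$

The responses determine

$$Z_{n,i}=\phi_i(a_n)\big(\vartheta-y(a_n)-sv(a_n)\big)+r_{n,i}\varepsilon_{n,i}.$$

Set $a_{n+1}=a_n+\sum_iZ_{n,i}X_i(a_n)$, and abandon the round if this point leaves the chart. Stop on reaching $a_N$, where $N$ is chosen below. For $q=0$ this phase is empty.

With probability at least $1/2$ we have $|\varepsilon_{n,i}|\le n$ throughout. Assume this, and write $a-a_n=\sum_id_{n,i}X_i(a_n)$. By (3.1),

$$Z_{n,i}=d_{n,i}+r_{n,i}\varepsilon_{n,i}+O\Big(\sum_{j>i}|d_{n,j}|+\|d_n\|^2\Big),$$

$$d_{n+1,i}=d_{n,i}-Z_{n,i}+O(\|d_n\|^2+\|Z_n\|^2).$$

Now $r_{n,i+1}=2^{-n}r_{n,i}$ and $r_{n,1}^2\le4^{-n}r_{n,i}$. So if $|d_{n,i}|\le2\cdot4^qnr_{n,i}$ for all $i$, then

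$$|d_{n+1,i}|\le2nr_{n,i}\le2\cdot4^q(n+1)r_{n+1,i}.$$

The bound holds at $n_0$ for $a$ near $a^0$, hence at all steps. It follows that the $i$th coordinate of $a_N-a_n$ in the basis at $a_n$ is $O(nr_{n,i})$.

Put $z=(1,v(a_N))$. By (3.1), the regressors of step $n$ take values $O(n2^{-n})$ at $z$. So at the end of the phase

$$z^*Vz\le h_0:=C(1+\|V_{\rm start}\|), \tag{3.2}$$

with $h_0$ independent of $N$.

Define $\ell$ by $\ell^*\theta=\phi_0(a_N)(\vartheta-sv(a_N))$, so that $\ell^*z=0$. The known number $\phi_0(a_N)y(a_N)$ approximates $\ell^*\theta$ with error $O(N2^{-N(q+1)})$, and exactly if $q=0$. For $w=(0,e_0(a_N))$ we have $\ell^*w=1$, and the regressors of step $n$ take values $O(n2^{n(q-1)})$ at $w$. Since $\|\ell\|_W\ge1/\|w\|_V$, the approximation error is at most

$$C\sqrt{h_0}\,N^34^{-N}\|\ell\|_W. \tag{3.3}$$

*Second phase: waiting for a large error.* An observation with regressor $f$ changes the estimate by

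$$Wf\,\big(\varepsilon-f^*(\widehat\theta-\theta)\big)/(1+f^*Wf). \tag{3.4}$$

Use the regressor $\ell/\|\ell\|_W$ repeatedly, each time with the current $W$. This preserves (3.2) and divides $\|\ell\|_W$ by $\sqrt2$. It changes $\zeta=\ell^*(\widehat\theta-\theta)/\|\ell\|_W$ into $(\zeta+\varepsilon)/\sqrt2$.

Put $\Lambda=1+6R\sqrt{h_0}$. There is $J$ such that, from any initial value, $|\zeta|\ge\Lambda+2$ occurs within $J$ steps with probability at least $1/2$. By (3.3), we can choose $N$ so large that $\zeta$ is known to within $1$ during these steps. Stop when its known approximation reaches $\Lambda+1$ in modulus. Then $|\zeta|\ge\Lambda$. If this does not happen within $J$ steps, abandon the round.

*Third phase: transferring the error.* Take one observation with

$$f=z/\|z\|_W\pm\ell/\|\ell\|_W,\qquad\pm\ell^*Wz\ge0.$$

Let $\chi$ and $\chi'$ be the values of $z^*(\widehat\theta-\theta)$ before and after it, both divided by the old $\|z\|_W$. By (3.4),

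$$\chi'=(1-\kappa)\chi+\kappa(\varepsilon\mp\zeta),\qquad1/3\le\kappa\le2/5.$$

With probability more than $1/2$ we have $|\varepsilon|\le1$, and then $\max(|\chi|,|\chi'|)\ge(\Lambda-1)/6$. By (3.2), $\|z\|_W/\|z\|\ge\|z\|/\|z\|_V\ge h_0^{-1/2}$. So one of the two errors has norm at least $R$.

Finally, countably many of these neighbourhoods, with their bounds on $|s|$, cover almost all of $\Sigma_*$. Run rounds one after another, serving each neighbourhood infinitely often and taking $R=j$ in round $j$. Precede every round by the $p$ coordinate regressors, so that $\lambda_{\min}(V_t)\to\infty$. The conditional Borel–Cantelli lemma completes the proof. □

### 3.3. Two complete classifications

Say that $E\subset\Sigma$ is the *maximal exceptional set* if one design makes almost every point of $E$ exceptional, while no design makes a subset of $\Sigma\setminus E$ of positive measure exceptional. By Theorems 3.1 and 3.2, $\Sigma_*$ has this property whenever $\Sigma_0\cup\Sigma_*$ has full measure.

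**Corollary 3.1.** *Let $p=3$. The maximal exceptional set is the union of the cylindrical pieces of $\Sigma$, including planar ones, and of its non-developable ruled pieces. In particular, it contains almost no point of a nonplanar cone or of a nonplanar tangent developable.*

*Proof.* Almost every point either has a planar neighbourhood, and so lies in $\Sigma_*$, or has nonzero second fundamental form, and so lies on at most two lines.

In the coordinates of Subsection 3.2, a line has no focus exactly when $y'+sv'\ne0$ for all complex $s$. This means that either $v'=0\ne y'$, or $y',v'$ are independent. By analyticity, apart from isolated lines, the first case is that of a cylinder and the second that of a non-developable ruling. On a nonplanar developable, almost every point has only one asymptotic direction, so there is no second ruling. □

The saddle and the one-sheeted hyperboloid are non-developable ruled surfaces, and the two-sheeted hyperboloid contains no line. This proves the claims of Examples 1.1 and 1.2.

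**Corollary 3.2.** *Let $p\ge2$, and suppose that the gradient of the homogenization of $F$ does not vanish on $\mathbb C^{p+1}\setminus\{0\}$. Then the maximal exceptional set is the union of the lines of $\Sigma$.*

*Proof.* Points on no line belong to $\Sigma_0\setminus\Sigma_*$. We show that almost every point on a line belongs to $\Sigma_*$. The argument is a concrete form of the deformation theory of free lines; compare Kollár (1996).

Write lines as $\vartheta=y+sv$ with $y,v\in\mathbb R^{p-1}$. By (a), the lines of $\Sigma$ form finitely many manifolds. By Sard's theorem, almost every point they cover lies on a line having $p-2$ tangent variations $(y',v')$ for which the vectors $y'+sv'$ are independent over $\mathbb R(s)$. Put

$$\pi(s)=\nabla_\vartheta F(s,y+sv)=\sum_{i<m}\pi_is^i.$$

Every variation satisfies $\pi(s)^*(y'+sv')\equiv0$. The homogeneous gradient is nonzero and annihilates the projective line. Hence $\pi$ has no complex zero and $\pi_{m-1}\ne0$.

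Let $k$ be the dimension of the span of the $\pi_i$. The projections of the variations on this span include $k-1$ independent ones. Their cross product is a nonzero polynomial vector of degree at most $k-1$, parallel to $\pi$. Since $\pi$ has no zero, the cross product is a polynomial multiple of $\pi$. So $k\ge m$, and $\pi_0,\dots,\pi_{m-1}$ are independent.

The identity $F(s,y+sv)\equiv0$ consists of $m+1$ equations. The leading one involves only $v$ and has gradient $\pi_{m-1}$. The others have $y$-gradients $\pi_0,\dots,\pi_{m-1}$. Restrict $v$ to an analytic $(m-1)$-dimensional manifold of solutions of the leading equation, chosen so that $\pi_0,\dots,\pi_{m-2}$ restrict to a basis of its cotangent spaces. The implicit function theorem gives a family of lines of dimension $(m-1)+(p-1-m)=p-2$ containing the given line.

If a complex tangent vector of this family satisfies $y'+s_0v'=0$, then $(s-s_0)\,\pi(s)^*v'\equiv0$. Hence $v'=0$ and $y'=0$. So the family is a ruling without foci. □

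## References

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

[2] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

[3] Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12** 981–1015.

[4] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

[5] Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

[6] de la Peña, V.H., Lai, T.L. and Shao, Q.-M. (2009). *Self-Normalized Processes.* Springer, Berlin.

[7] Kane, D.M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* **20** 389–412.

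[8] Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[9] Kollár, J. (1996). *Rational Curves on Algebraic Varieties.* Springer, Berlin.

[10] Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154–166.

[11] Liptser, R. and Spokoiny, V. (2000). Deviation probability bound for martingales with applications to statistical estimation. *Statist. Probab. Lett.* **46** 347–357.

[12] Nagel, A., Stein, E.M. and Wainger, S. (1985). Balls and metrics defined by vector fields I: Basic properties. *Acta Math.* **155** 103–147.

[13] Nassiri-Toussi, K. and Ren, W. (1994). On the convergence of least squares estimates in white noise. *IEEE Trans. Automat. Control* **39** 364–368.

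[14] Rootzén, H. and Sternby, J. (1984). Consistency in least-squares estimation: a Bayesian approach. *Automatica* **20** 471–475.

[15] Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* **22** 346–352.

[16] Whitehouse, J., Wu, Z.S. and Ramdas, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
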